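# Limits of Stable Principal Component Pursuit under a Dual Certificate: A Phase Transition at 45 Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract:** Principal component pursuit is stable to bounded noise if a strict dual certificate exists and the cosine between the two model subspaces is at most some $\mu<1$. We ask how small the worst-case ratio of error to noise can be under these two hypotheses when every estimator is allowed. We take $n\times n$ matrices, the usual weight $n^{-1/2}$, a fixed certificate margin and $n$ large. The best ratio has order exactly $n$ if $\mu>1/\sqrt2$. It is $O(\sqrt n)$ if $\mu<1/\sqrt2$, and this order is exact on an interval just below $1/\sqrt2$. The ratio of the convex program has order $n$ for every $\mu>0$, so the program is order-optimal above the threshold and suboptimal below it. Even at $\mu=0$, every estimator has ratio at least $n^{0.003}$. We also find the corresponding threshold for $\tau$ components, one of them sparse, in the worst case over the remaining decomposable norms.

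**Keywords:** principal component pursuit; stability; dual certificate; minimax lower bound; uncertainty principle

## 1. Introduction

A low-rank matrix and a sparse matrix can often be recovered from their sum by convex programming [1,2]. Wright et al. [3] extended this method, principal component pursuit (PCP), to $\tau$ components:

$$\text{minimize}\ \ \sum_{i=1}^\tau\lambda_i\|X_i\|_{(i)}\qquad\text{subject to}\ \ \sum_{i=1}^\tau X_i=M. \tag{1}$$

If $M=\sum_iX_{i,0}+Z_0$ with $\|Z_0\|_F\le\delta$, one solves instead

$$\text{minimize}\ \ \sum_{i=1}^\tau\lambda_i\|X_i\|_{(i)}\qquad\text{subject to}\ \ \Big\|\sum_{i=1}^\tau X_i-M\Big\|_F\le\delta. \tag{2}$$

For PCP, Zhou et al. [4, Proposition 4] bounded the error by $O(n\delta)$, given a dual certificate and a cosine of at most $1/2$ between the model subspaces. They suggested that the factor $n$ might be removable, possibly under further assumptions. You and Wan [5, Theorem 1] allowed $\tau$ decomposable norms and all cosines below $1/(\tau-1)$, and bounded the squared error by $C(n,\tau,\alpha,\beta)\delta^2$ with an unspecified constant. A general certificate-based bound is also given in [6].

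The closest negative result is due to Krahmer and Stöger [7]. In matrix completion and blind deconvolution, they construct feasible points that are preferred to the truth and whose error carries a dimension factor. These points are typically not minimizers, and they do not constrain other estimators. The minimax bounds of [8] concern a class that is not identifiable even without noise, and the ill-posedness results of [9] assume no certificate. Under random noise and random supports, much better upper bounds are known [10].

In this paper, we ask what any estimator can achieve under the hypotheses of [5]. The wide range of angles permitted there contains a phase transition. The difference of two sparse parts lives on the union of two supports, and each support holds at most a fraction $\mu^2$ of the energy of a tangent matrix. When $2\mu^2<1$, this saves a factor $\sqrt n$. Our main work is the construction of examples showing that both the threshold and the size of the jump are exact. A further example rules out dimension-free stability at every angle. It exploits the gap between the $\ell_2$ uncertainty principle on the Boolean cube [11] and the $\ell_1$ mass-concentration threshold of [12].

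Section 2 states the results, Section 3 contains the lemmas and constructions, and Section 4 proves the theorems. Section 5 concludes.

## 2. Notations and Main Results

### 2.1. Notations

The operator, Frobenius and nuclear norms are $\|X\|$, $\|X\|_F$ and $\|X\|_*$. The norms $\|X\|_1$ and $\|X\|_\infty$ are entrywise. We write $\mathbf 1$ and $J$ for the all-ones vector and matrix. If $L$ has left and right singular vectors $U,V$ for its nonzero singular values, then $\operatorname{pol}(L)=UV^*$ and $T(L)=\{UA+BV^*\}$. A set of entries is identified with the space of matrices supported on it. For $x=(X_1,\dots,X_\tau)$, put

$$\Sigma x=\sum_iX_i,\qquad \|x\|_2^2=\sum_i\|X_i\|_F^2,\qquad \|x\|_\diamond=\sum_i\lambda_i\|X_i\|_{(i)}.$$

Throughout, the components are real $(\tau-1)n\times n$ matrices. The last norm is $\|\cdot\|_1$, with weight $\lambda_\tau=\lambda=n^{-1/2}$. The other norms majorize the Frobenius norm, and their positive weights do not depend on $n$. *PCP* means the case $\tau=2$, $\|\cdot\|_{(1)}=\|\cdot\|_*$, $\lambda_1=1$.

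**Definition 1 (Decomposable Norms [3]).** A norm with dual $\|\cdot\|^*$ is decomposable at $X$, with data $(T,Z)$, if its subdifferential at $X$ is $\{\Lambda:\mathcal P_T\Lambda=Z,\ \|\mathcal P_{T^\perp}\Lambda\|^*\le1\}$ and $\mathcal P_{T^\perp}$ does not increase the dual norm.

For a PCP pair $(L,S)$, the data are $(T(L),\operatorname{pol}L)$ and $(\Omega,\operatorname{sgn}S)$, where $\Omega=\operatorname{supp}S$.

**Definition 2 (Certified Class).** Let $0\le\mu<1/(\tau-1)$ and $0<\beta<1$. The class $\mathcal C(\mu,\beta)$ consists of all $x$ such that each $\|\cdot\|_{(i)}$ is decomposable at $X_i$ with data $(T_i,Z_i)$, $\|\mathcal P_{T_i}\mathcal P_{T_j}\|\le\mu$ for $i\ne j$, and some *certificate* $\Lambda$ satisfies

$$\mathcal P_{T_i}\Lambda=\lambda_iZ_i,\qquad\|\mathcal P_{T_i^\perp}\Lambda\|_{(i)}^*<\beta\lambda_i\qquad(1\le i\le\tau). \tag{3}$$

These are the hypotheses of [5, Theorem 1] with $\alpha=0$. Conversely, an $(\alpha,\beta)$-inexact certificate that satisfies condition (4) of [5] strictly can be corrected to one satisfying (3) with a larger $\beta<1$, by [5, Lemma 2].

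The *minimax noise amplification* is

$$K=\inf_{\mathcal A}\ \sup_{x\in\mathcal C(\mu,\beta),\ \delta>0,\ \|Z_0\|_F\le\delta}\frac{\|\mathcal A(\Sigma x+Z_0,\delta)-x\|_2}{\delta},$$

where $\mathcal A$ ranges over all maps. Let $K^{\rm cvx}$ be the same supremum taken over all solutions of (2). Then $K\le K^{\rm cvx}$, and $(K^{\rm cvx})^2$ is the best constant in [5, Theorem 1] on this class. The symbols $\lesssim$ and $\asymp$ refer to all sufficiently large $n$, with constants depending only on $\tau,\mu,\beta,\lambda_1,\dots,\lambda_{\tau-1}$.

### 2.2. Main Results

**Theorem 1.** *Consider PCP and fix any $\beta\in(0,1)$.*

*(a) If $1/\sqrt2<\mu<1$, then $K\asymp n$.*

*(b) If $0\le\mu<1/\sqrt2$, then $K\lesssim\sqrt n$. There is $\mu_1(\beta)<1/\sqrt2$ such that $K\asymp\sqrt n$ for $\mu_1(\beta)<\mu<1/\sqrt2$.*

*(c) For every $0\le\mu<1$, we have $K\ge n^{0.003}$ for all sufficiently large $n$.*

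*(d) For every $0<\mu<1$, we have $K^{\rm cvx}\asymp n$.*

With $\mu=\beta=1/2$, part (d) shows that the order in [4, Proposition 4] is sharp. The estimator in (b) returns any member of the class that fits the data. We do not claim that it can be computed efficiently.

**Theorem 2.** *Fix $\tau\ge2$ and $\beta\in(0,1)$, and put*

$$\mu_\tau^\star=\frac{2}{\tau-2+\sqrt{\tau^2+4\tau-4}}.$$

*(a) For all norms and weights as in Section 2.1, $K^{\rm cvx}\lesssim n$. If $\mu<\mu^\star_\tau$, then $K\lesssim\sqrt n$.*

*(b) If $\mu^\star_\tau<\mu<1/(\tau-1)$, there are such norms and weights, with every norm decomposable everywhere, for which $K\asymp n$.*

## 3. Main Lemmas

The first two lemmas are standard; compare [5,6] and [13], respectively.

**Lemma 1.** *Let $x\in\mathcal C(\mu,\beta)$ have certificate $\Lambda$. Then $\|\Lambda\|_F\le\sqrt{(\tau-1)n}$. For all $h=(H_i)$, all $Y_i\in T_i$ and all $j\le\tau$,*

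$$\|x+h\|_\diamond\ge\|x\|_\diamond+\langle\Lambda,\Sigma h\rangle+(1-\beta)\sum_i\lambda_i\|\mathcal P_{T_i^\perp}H_i\|_F, \tag{4}$$

$$\Big\|\sum_{i\le j}Y_i\Big\|_F^2\ge\big(1-(j-1)\mu\big)\sum_{i\le j}\|Y_i\|_F^2. \tag{5}$$

**Proof.** The first claim follows from $\|\Lambda\|_\infty\le\lambda$. Choose $W_i\in T_i^\perp$ of dual norm at most one with $\langle W_i,H_i\rangle=\|\mathcal P_{T_i^\perp}H_i\|_{(i)}$. Then $Z_i+W_i$ is a subgradient, and (3) gives

$$\lambda_i\langle Z_i+W_i,H_i\rangle\ge\langle\Lambda,H_i\rangle+(1-\beta)\lambda_i\|\mathcal P_{T_i^\perp}H_i\|_{(i)}.$$

Summing proves (4). For (5), expand the square and use $2|\langle Y_i,Y_l\rangle|\le\mu(\|Y_i\|_F^2+\|Y_l\|_F^2)$. $\square$

In particular, each $x\in\mathcal C(\mu,\beta)$ is the unique solution of (1) for $M=\Sigma x$, so $\Sigma$ is injective on the class.

**Lemma 2.** *Let $\omega$ be the supremum of $\|x-x'\|_2/\|\Sigma x-\Sigma x'\|_F$ over distinct $x,x'\in\mathcal C(\mu,\beta)$. Then $\omega\le K\le2\omega$.*

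**Proof.** The midpoint of $\Sigma x$ and $\Sigma x'$ is admissible data for both signals when $\delta=\|\Sigma x-\Sigma x'\|_F/2$. Any estimate is at distance at least $\|x-x'\|_2/2$ from one of them. For the upper bound, return any member of the class whose sum is within $\delta$ of the data. $\square$

We therefore need two distant certified pairs with nearly equal sums. We build them from a nonnegative matrix $G$, whose support will be divided between the two sparse parts, and a small residual $E$.

**Definition 3 (Core).** Let $\nu>0$ and $0<p<1$. A $(\nu,p)$-*core* of size $N$ consists of $N\times N$ matrices $F,G,E,W,W'$ with the following properties.

1. $F$ is a partial isometry and $E\ne0$. The matrix $G$ is entrywise nonnegative, $\|G\|_F\ge1$, and the indicator matrix of its support $\Gamma$ satisfies $\nu\|1_\Gamma\|\le1$.
2. Put $R=\mathcal P_{T(F)^\perp}(G+E)$ and $F'=F+\operatorname{pol}R$. Then $W\in T(F)^\perp$, $W'\in T(F')^\perp$ and $\|W\|,\|W'\|<\beta$.
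3. On $\Gamma$, the entries of $F+W$ equal $p\nu$ and those of $F'+W'$ equal $(p-1)\nu$. Off $\Gamma$, the entries of both have modulus less than $\beta\nu$.

We write $\kappa=\|\mathcal P_\Gamma\mathcal P_{T(F)}\|\le1$ and $r=\operatorname{rank}F$.

**Lemma 3.** *Let $0<p_0<1$, $0<\eta<\min(p_0,\beta)$ and $C_0>0$. There are an integer $k$ and $p\in(0,1)$, independent of $n$, with the following property. If $\nu=k/\sqrt n$ and a $(\nu,p)$-core of size $N\le C_0\nu^{-2}$ exists, then there are $n\times n$ PCP pairs $x=(L,S)$ and $x'=(L',S')$, both with certificates, such that*

$$\|\mathcal P_{T(L)}\mathcal P_\Omega\|^2\le(p_0+\eta)\kappa^2,\qquad\|\mathcal P_{T(L')}\mathcal P_{\Omega'}\|^2\le1-p_0+\eta,$$

$$\|S-S'\|_F\ge1,\qquad\|\Sigma x-\Sigma x'\|_F\le2\|E\|_F.$$

*Moreover, $L$ is a positive multiple of a partial isometry $\tilde F$ of rank $r$, and the certificate $\Lambda'$ of $x'$ satisfies $\langle\Lambda',\tilde F\rangle\ge r/2$.*

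**Proof.** *Step 1: dividing the support.* Take a $k\times k$ circulant matrix $O$ whose first row has independent Bernoulli$(p_0)$ entries, and let $p$ be its density. Apply Hoeffding's inequality to the $k$ Fourier coefficients of that row. For large $k\ge C_0$, some outcome has

$$0<p<1,\qquad|p-p_0|<\eta/2,\qquad\|O-pJ\|<\eta k/2.$$

An element $u\mathbf 1^*+\mathbf 1v^*$ of $T(J)$, with $v\perp\mathbf 1$, has squared norm $k(\|u\|^2+\|v\|^2)$. Its restriction to the support of $O$ has squared norm $pk(\|u\|^2+\|v\|^2)+2u^*(O-pJ)v$. The same calculation applies to $J-O$. Hence

$$\|\mathcal P_{\operatorname{supp}O}\mathcal P_{T(J)}\|^2<p_0+\eta,\qquad\|\mathcal P_{\operatorname{supp}(J-O)}\mathcal P_{T(J)}\|^2<1-p_0+\eta. \tag{6}$$

We work with matrices of order $kN\le n$. Adding zero rows and columns preserves certificates and cosines. For an $N\times N$ matrix $Y$, write $\tilde Y=Y\otimes J/k$. Set

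$$S=G\otimes O/k,\qquad S'=-G\otimes(J-O)/k,$$

so that $S-S'=\tilde G$ has Frobenius norm at least one. We have $T(\tilde F)\subset T(F)\otimes T(J)$, and likewise for $F'$. By (6), the pairs $(\tilde F,S)$ and $(\tilde F',S')$ satisfy the two cosine bounds, the second strictly.

*Step 2: certificates.* Put $Y=\lambda\,1_\Gamma\otimes(O-pJ)$ and

$$\Lambda=\tilde F+\tilde W+Y,\qquad\Lambda'_\infty=\tilde F'+\tilde W'+Y.$$

The row and column spaces of $Y$ lie in $\mathbb R^N\otimes\mathbf 1^\perp$, and $\|Y\|\le\eta\nu\|1_\Gamma\|/2<\beta$. Thus the nuclear-norm conditions in (3) hold. On each block indexed by $\Gamma$, the two matrices equal $\lambda O$ and $-\lambda(J-O)$. All other entries have modulus less than $\beta\lambda$. So they certify $(t\tilde F,S)$, for every $t>0$, and $(\tilde F',S')$.

*Step 3: matching the sums.* Let $X=\tilde G+\tilde E$. In singular bases of $\tilde F$, we have $\tilde F=\operatorname{diag}(I_r,0)$ and $X_{22}=\tilde R$. For large $t$, put $A=tI+X_{11}$ and

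$$L'_t=\begin{pmatrix}I&0\\X_{21}A^{-1}&I\end{pmatrix}\begin{pmatrix}A&0\\0&\tilde R\end{pmatrix}\begin{pmatrix}I&A^{-1}X_{12}\\0&I\end{pmatrix}=t\tilde F+X+O(1/t).$$

The outer factors tend to the identity. Hence the row and column spaces of $L'_t$ converge to those of $\tilde F'$, and $T_t:=T(L'_t)\to T(\tilde F')$.

We claim that $Q_t:=\operatorname{pol}L'_t\to\tilde F'$. The inequality $\langle Q_t,L'_t\rangle\ge\langle\tilde F',L'_t\rangle$ gives

$$t\big(\langle Q_t,\tilde F\rangle-r\big)+\langle Q_t-\tilde F',X\rangle\ge-O(1/t).$$

The first term is nonpositive. Every limit point $Q$ therefore satisfies $\langle Q,\tilde F\rangle=r$ and $\langle Q-\tilde F',X\rangle\ge0$. The first relation forces $Q=\operatorname{diag}(I,Q_{22})$, and the second gives $\langle Q_{22},\tilde R\rangle\ge\|\tilde R\|_*$. Since $Q_{22}$ is a contraction with the row and column spaces of $\tilde R$, it equals $\operatorname{pol}\tilde R$. This proves the claim.

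For large $t$, we have $\|\mathcal P_{T_t}\mathcal P_{\Omega'}\|^2<1-p_0+\eta<1$. Consequently the correction

$$\mathcal P_{\Omega'^\perp}\big(\mathcal P_{T_t}\mathcal P_{\Omega'^\perp}\mathcal P_{T_t}\big)^{-1}\big(Q_t-\mathcal P_{T_t}\Lambda'_\infty\big),$$

with the inverse taken on $T_t$, tends to zero. Adding it to $\Lambda'_\infty$ restores the equalities in (3) for $(L'_t,S')$ and preserves the strict inequalities. Finally, $L'_t+S'-t\tilde F-S\to\tilde E$ and $\langle\Lambda'_\infty,\tilde F\rangle=r$. Take $L=t\tilde F$ and $L'=L'_t$ with $t$ large. $\square$

Both of our cores come from a *chain*, which passes a trace along blocks of growing dimension. A similar device appears in the theory of commutators [14].

Split $\mathbb R^d$ into coordinate blocks $\mathcal E_0,\dots,\mathcal E_s$, called levels. For $0\le\ell<s$, let $\Phi_\ell$ and $\Psi_{\ell+1}$ have equally many orthonormal columns, lying in $\mathcal E_\ell$ and $\mathcal E_{\ell+1}$ respectively. Assume $\Phi_\ell^*\Psi_\ell=0$ whenever both are defined. Given $a_\ell,b_\ell>0$, put

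$$A_\ell=\Phi_\ell+a_\ell\Psi_{\ell+1},\qquad B_\ell=\Phi_\ell-b_\ell\Psi_{\ell+1},\qquad X=\bigoplus_\ell g_\ell I_{\mathcal E_\ell},$$

where $g_0=1$ and $g_{\ell+1}=g_\ell/(a_\ell b_\ell)$. The columns of all the $\Phi$'s and $\Psi$'s are orthonormal eigenvectors of $X$. Hence $A_\ell^*XB_j=0$ for all $\ell,j$, and

$$P_A=\sum_\ell\frac{A_\ell A_\ell^*}{1+a_\ell^2},\qquad P_B=\sum_\ell\frac{B_\ell B_\ell^*}{1+b_\ell^2}$$

are orthogonal projections. For every $D=\sum_\ell\theta_\ell A_\ell B_\ell^*$, we obtain

$$P_AXP_B=0,\qquad D=P_ADP_B,\qquad\|D\|=\max_\ell|\theta_\ell|\sqrt{(1+a_\ell^2)(1+b_\ell^2)}. \tag{7}$$

In both constructions, $G,E,W,W'$ occupy the upper left block of a larger matrix, and

$$F=\begin{pmatrix}0&F_1\\F_2^*&0\end{pmatrix} \tag{8}$$

for partial isometries $F_1,F_2$ of the same shape. For $Y$ in the upper left block, $\mathcal P_{T(F)^\perp}Y=(I-F_1F_1^*)Y(I-F_2F_2^*)$.

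**Lemma 4.** *There is $C_0=C_0(\beta)$ such that, for all sufficiently small $\nu$ and all $p\in(0,1)$, there is a $(\nu,p)$-core with*

$$N\le C_0\nu^{-2},\qquad\|E\|_F\le C_0\nu^2,\qquad r\ge\nu^{-2}/C_0.$$

**Proof.** Let $\epsilon=\beta/20$, and let $q$ be the largest power of two with $q\le1/\nu$. We may assume $\epsilon q\ge1$. Take $s=3$ and levels of dimensions $1,q,q^2,q^2$. Define projections

$$\Pi_0=1,\qquad\Pi_{\ell+1}=I-\Pi_\ell\otimes J_q/q\quad(\ell=0,1).$$

Each $\Pi_\ell$ has a constant diagonal $\pi_\ell\ge1-1/q$, off-diagonal entries of modulus at most $1/q$, and absolute row sums at most $\ell+1$.

Choose $\Phi_\ell$ with $\Phi_\ell\Phi_\ell^*=\Pi_\ell$. For $\ell=0,1$, put $\Psi_{\ell+1}=\Phi_\ell\otimes\mathbf 1/\sqrt q$ and $a_\ell=b_\ell=\epsilon\sqrt q$. Let $\Psi_3$ be a copy of $\Phi_2$ in $\mathcal E_3$, with $a_2=\epsilon q$ and $b_2=\epsilon$. Then $g_\ell=(\epsilon^2q)^{-\ell}$.

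Let $\mathsf H$ be the tensor square of the orthogonal Sylvester–Hadamard matrix of order $q$. Its entries are $\pm1/q$, and $\mathsf H\Pi_2\mathsf H^*$ is a diagonal projection. Put $Q=\operatorname{diag}(I,I,I,\mathsf H)$. On $\mathcal E_\ell\oplus\mathcal E_{\ell+1}$, the matrix $QA_\ell B_\ell^*$ equals

$$\begin{pmatrix}\Pi_\ell&-\epsilon\Pi_\ell\otimes\mathbf 1^*\\\epsilon\Pi_\ell\otimes\mathbf 1&-\epsilon^2\Pi_\ell\otimes J\end{pmatrix}\ \ (\ell=0,1),\qquad\begin{pmatrix}\Pi_2&-\epsilon\Pi_2\\\epsilon q\mathsf H\Pi_2&-\epsilon^2q\mathsf H\Pi_2\end{pmatrix}\ \ (\ell=2). \tag{9}$$

Write $QX=G+E$, where $E=g_3\mathsf H$ is the last block. Then $\Gamma$ is the diagonal of the first three levels, and $\|E\|_F=\epsilon^{-6}q^{-2}$.

Take $\theta_\ell=(1+\epsilon^2+\dots+\epsilon^{2\ell})/\pi_\ell\le2$. By (9), $QD$ equals $1$ on $\Gamma$, and its other entries have modulus at most $6\epsilon<\beta$. By (7), $\nu\|D\|\le4\epsilon q\nu<\beta$. Set

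$$W=p\nu\,QD,\qquad W'=(p-1)\nu\,QD.$$

It remains to construct $F$. Let $P_1=QP_AQ^*$ and $P_2=P_B$. In either projection, each term with $\ell\le1$ has absolute row sums at most $(2+2\epsilon q)/(1+\epsilon^2q)\le2/\epsilon$. The last term of $P_2$ has absolute row sums at most $6$. The last term of $P_1$ is

$$\frac1{1+\epsilon^2q^2}\begin{pmatrix}\Pi_2&\epsilon q\Pi_2\mathsf H^*\\\epsilon q\mathsf H\Pi_2&\epsilon^2q^2\mathsf H\Pi_2\mathsf H^*\end{pmatrix},$$

whose absolute row sums are at most $4/\epsilon$. Thus those of $I-P_j$ are at most $9/\epsilon$.

Let $N'$ be the least power of two exceeding $(9/(\epsilon\beta\nu))^2$. Let $\mathsf H'$ consist of the first $d=1+q+2q^2\le N'$ rows of an orthogonal Hadamard matrix of order $N'$. Use $F_j=(I-P_j)\mathsf H'$ in (8). The entries of $F$ have modulus less than $\beta\nu$, and $F_jF_j^*=I-P_j$. By (7), $R=0$, $F'=F$ and $W,W'\in T(F)^\perp$. Finally, $N=d+N'$ and $r=2(q^2+q)$. $\square$

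Below the threshold, we need a core with $\kappa$ bounded away from one. We obtain it from a longer chain.

**Lemma 5.** *There are $C_0=C_0(\beta)$ and $\kappa_0=\kappa_0(\beta)\in(0,1)$ such that, for all sufficiently small $\nu$ and all $p\in(0,1)$, there is a $(\nu,p)$-core with*

$$N\le C_0\nu^{-2},\qquad\|E\|_F\le C_0\nu,\qquad\kappa\le\kappa_0.$$

**Proof.** *Step 1: the chain.* Fix a power of two $q\ge8/\beta$, put $m_0=2q/\beta$, and fix a power $r_0$ of $q$ with $\sqrt{r_0}\ge8m_0q^2$. Put $r_\ell=q^\ell r_0$, and let $s$ be maximal with $r_s\le\nu^{-2}$. We may assume $s\ge2$.

Take $\mathcal E_\ell=\mathbb R^{q+1}\otimes\mathbb R^{r_\ell}$. It consists of $q+1$ *groups* $(\ell,i)$, each of dimension $r_\ell$. Let $[\,o\ \ w\,]$ be an orthogonal matrix of order $q+1$ with first column $o=\mathbf 1/\sqrt{q+1}$. Put

$$\Psi_\ell=o\otimes I_{r_\ell}\quad(0\le\ell\le s),\qquad\Phi_\ell=w\otimes I_{r_\ell}\quad(0\le\ell<s).$$

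Take $a_0=b_0=1$, and $a_\ell=b_\ell=\sqrt q$ for $\ell\ge1$. The matrix $\Psi_0$ does not occur in any $A_\ell$ or $B_\ell$. Thus $P_1=P_A+\Psi_0\Psi_0^*$ and $P_2=P_B+\Psi_0\Psi_0^*$ are projections with

$$P_1XP_2=\Psi_0\Psi_0^*. \tag{10}$$

Call a matrix *local* if its blocks between groups have the following form:

- multiples of $I$ within one level;
- $v^*\otimes I_{r_\ell}$, or the transpose of such a matrix, between levels $\ell$ and $\ell+1$;
- zero otherwise.

The matrices $D$, $\Psi_0\Psi_0^*$ and $I-P_j$ are local.

*Step 2: making the entries small.* Since $q^2$ is a power of four, $\mathbb R^{q^2}$ has $q^2/2+1\ge2q+4$ mutually unbiased bases [15]. That is, there are orthogonal matrices $Q_0=I,Q_1,\dots,Q_{2q+3}$ such that all entries of $Q_cQ_{c'}^*$ are $\pm1/q$ for $c\ne c'$. For $r_\ell=q^{2t+e}$ with $e\in\{0,1\}$, put $Q_{c,\ell}=I_{q^e}\otimes Q_c^{\otimes t}$. Also put

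$$k_\ell=\Big\lceil\frac{m_0}{\nu\sqrt{r_\ell}}\Big\rceil\le\frac{2m_0}{\nu\sqrt{r_\ell}}.$$

Assigning a colour $c$ to each group defines a block-diagonal isometry, which acts on that group by $Q_{c,\ell}\otimes\mathbf 1_{k_\ell}/\sqrt{k_\ell}$. We use three colourings:

- $V_0$ gives every group colour $0$.
- $V_1$ uses the colours $1,\dots,2q+2$, one for each pair $(i,\ell\bmod2)$.
- $V_2$ agrees with $V_1$, except that all groups of level $s$ have colour $2q+3$.

Let $Y$ be local with $\|Y\|\le1$, and consider its block between levels $\ell$ and $\ell'$ with $|\ell-\ell'|\le1$. Write $\min(r_\ell,r_{\ell'})=q^{2t+e}$. After rotation by different colours $c,c'$ on its two sides, the block has the form $Y_0\otimes(Q_cQ_{c'}^*)^{\otimes t}$ with $\|Y_0\|\le1$. After applying the isometries, its entries therefore have modulus at most

$$\frac{q^{-t}}{\sqrt{k_\ell k_{\ell'}}}\le\frac{q\,(r_\ell r_{\ell'})^{-1/4}}{\sqrt{k_\ell k_{\ell'}}}\le\frac{q\nu}{m_0}=\frac{\beta\nu}2. \tag{11}$$

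This covers all entries of $V_1YV_0^*$ and $V_2YV_0^*$. It covers all entries of $V_1YV_2^*$ except the diagonal blocks of groups with $\ell<s$. There a block $yI$ becomes $(y/k_\ell)\,I\otimes J_{k_\ell}$.

*Step 3: the core.* Write $V_1XV_2^*=G+E$, where $E$ is the level-$s$ block. Then $G\ge0$, and $\Gamma$ is a disjoint union of diagonal squares of sides $k_\ell$. We have $\|G\|_F\ge1$, $\nu\|1_\Gamma\|=\nu k_0\le1$, and

$$\|E\|_F=q^{1-s}\sqrt{(q+1)r_s}=qr_0\sqrt{(q+1)/r_s}\le C_0\nu.$$

Use $F_j=V_j(I-P_j)V_0^*$ in (8). Then $N=2(q+1)\sum_\ell r_\ell k_\ell\le C_0\nu^{-2}$. By (10), $R=V_1\Psi_0\Psi_0^*V_2^*$, which is a partial isometry.

For $(\iota,\zeta)=(0,p)$ or $(1,p-1)$, choose the $\theta_\ell$ so that $\iota\Psi_0\Psi_0^*+D$ has diagonal $y_\ell=\zeta\nu k_\ell$ on each level $\ell<s$. The equations are

$$q\theta_0+\iota=(q+1)y_0,\qquad q\theta_\ell-a_{\ell-1}^2\theta_{\ell-1}=(q+1)y_\ell\quad(1\le\ell<s).$$

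Since $\frac{q+1}q\sum_\ell|y_\ell|\le8m_0/\sqrt{r_0}\le q^{-2}$, we get $|\theta_0|\le2/q$ and $|\theta_\ell|\le2/q^2$ for $\ell\ge1$. By (7), $\|D\|\le4/q<\beta$. Also $\|\iota\Psi_0\Psi_0^*+D\|\le1$.

Let $W$ and $W'$ be $V_1DV_2^*$ for the first and second choice, respectively. Both lie in $T(F')^\perp\subset T(F)^\perp$. Property 3 of Definition 3 follows from (11) and the choice of $y_\ell$.

*Step 4: the angle.* Below, $C$ denotes constants depending only on $q$. Let $\Theta=\bigoplus\Theta_{\ell,i}$ be block diagonal with respect to the groups and zero on level $s$. We first show

$$\|\Theta\|_F\le C\xi,\qquad\text{where }\xi=\|P_1\Theta P_2\|_F. \tag{12}$$

Let $\bar\Theta_\ell$ be the mean of the $\Theta_{\ell,i}$ over $i$, and put $\bar\Theta=\bigoplus_\ell I_{q+1}\otimes\bar\Theta_\ell$. Express $P_1\Theta P_2$ in the orthogonal systems $(\Psi_0,A_0,A_1,\dots)$ and $(\Psi_0,B_0,B_1,\dots)$, whose columns have norms between $1$ and $\sqrt{q+1}$. Its blocks include $\Psi_0^*\Theta B_0=\Psi_0^*\Theta\Phi_0$ and $A_{\ell-1}^*\Theta B_\ell=a_{\ell-1}\Psi_\ell^*\Theta\Phi_\ell$. Moreover,

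$$\|\Psi_\ell^*\Theta\Phi_\ell\|_F^2=\frac1{q+1}\sum_i\|\Theta_{\ell,i}-\bar\Theta_\ell\|_F^2.$$

Hence $\|\Theta-\bar\Theta\|_F\le C\xi$, and so $\|P_1\bar\Theta P_2\|_F\le C\xi$. The diagonal blocks of the latter matrix are

$$\Psi_0^*\bar\Theta\Psi_0=\bar\Theta_0,\qquad A_\ell^*\bar\Theta B_\ell=I_q\otimes\bar\Theta_\ell-a_\ell^2\bar\Theta_{\ell+1}.$$

With $z_\ell=\|\bar\Theta_\ell\|_F$, it follows that $z_0,z_1\le C\xi$ and $z_{\ell+1}\le q^{-1/2}z_\ell+\xi_\ell$ for $\ell\ge1$, where $\sum\xi_\ell^2\le C\xi^2$. Since $q^{-1/2}<1$, the triangle inequality in $\ell_2$ gives $\sum z_\ell^2\le C\xi^2$. This proves (12).

Now let $\Pi=V_1V_1^*=V_2V_2^*$, which averages over clusters of $k_\ell$ coordinates. The projections $\hat P_j=I-F_jF_j^*=V_jP_jV_j^*+I-\Pi$ commute with $\Pi$. It suffices to prove $\|Y\|_F\le C\|\hat P_1Y\hat P_2\|_F$ for $Y$ supported on $\Gamma$.

Multiplying $Y$ on each side by $\Pi$ or $I-\Pi$ gives four orthogonal pieces, each supported on $\Gamma$. Their images are also orthogonal, so we treat them separately.

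- For $\Pi Y\Pi$, apply (12) to $\Theta=V_1^*YV_2$.
- The piece $\Pi Y(I-\Pi)$ equals $\sum_au_ay_a^*$, where the $u_a$ are normalized cluster indicators and the $y_a$ have disjoint supports. Its image has squared norm $\sum_a\|\hat P_1u_a\|^2\|y_a\|^2$. The first case, applied to $u_au_a^*$, gives $\|\hat P_1u_a\|\ge1/C$.
- The piece $(I-\Pi)Y\Pi$ is symmetric to the previous one.
- The piece $(I-\Pi)Y(I-\Pi)$ is unchanged.

Therefore $\kappa^2\le1-C^{-2}$. $\square$

The last lemma concerns real functions on $\{0,1\}^d$, with transform $\hat f(v)=2^{-d/2}\sum_uf(u)(-1)^{u\cdot v}$ and Hamming weight $|u|$. The constant $\frac12-\frac1\pi$ and the maximum-principle method are those of Salmon's mass-concentration theorem [12], which follows a Euclidean argument credited there to OpenAI. We include a proof of the dual form that we need.

**Lemma 6.** *Let $0<\rho<\rho_*:=\frac12-\frac1\pi$ and $\epsilon>0$, and put $B=\{u:|u|\le\rho d\}$. For all large $d$, there is $\phi$ with $\phi=1$ on $B$, $|\phi|\le\epsilon$ off $B$, and $\|\hat\phi\|_\infty\le\epsilon$.*

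**Proof.** Let $f\neq0$ depend only on $|u|$, with $\|f\|_1+\|\hat f\|_1=1$. Put

$$P(z)=\sum_uf(u)z^{|u|}=2^{-d/2}\sum_v\hat f(v)(1+z)^{d-|v|}(1-z)^{|v|}.$$

Then $|P|\le1$ on the closed unit disc. Also $|P(\pm ie^{-t})|\le e^{-d\psi(t)}$ for $t\ge0$, where $\psi(t)=(t-\log\cosh t)/2$. Extend $\psi$ to a bounded odd function. Its derivative $(1-\tanh|t|)/2$ is $\frac12$-Lipschitz.

The Poisson integral on the strip $|\vartheta|\le\pi/2$, with boundary values $\psi$ on both edges, is

$$w(t,\vartheta)=\mathbb E\,\psi\big(t+\operatorname{arsinh}(\xi\cos\vartheta)\big),$$

where $\xi$ is a standard Cauchy variable. By oddness, $w(0,\vartheta)=0$. For $t\ge0$,

$$\partial_tw\ge\frac12\Big(1-\mathbb E\frac{|\xi|}{\sqrt{1+\xi^2}}\Big)-\frac t2=\rho_*-\frac t2.$$

The two functions $\log|P(\pm e^{-t+i\vartheta})|+d\,w(t,\vartheta)$ are subharmonic and bounded above on the half-strip $t>0$, and nonpositive on its boundary. By the Phragmén–Lindelöf principle, they are nonpositive throughout. Thus $|P|\le e^{-d(\rho_*t-t^2/4)}$ on the circle $|z|=e^{-t}$.

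Take $t=2(\rho_*-\rho)$. By Cauchy's estimate, each coefficient of $P$ of degree at most $\rho d$ has modulus at most $e^{-d(\rho_*-\rho)^2}$. Since $f$ is constant on Hamming spheres,

$$\|f1_B\|_1\le\epsilon_d\big(\|f\|_1+\|\hat f\|_1\big),\qquad\epsilon_d=(d+1)e^{-d(\rho_*-\rho)^2}.$$

For large $d$, this yields

$$\Big|\sum_{u\in B}f(u)\Big|\le\epsilon\big(\|f1_{B^c}\|_1+\|\hat f\|_1\big).$$

Averaging over coordinate permutations extends this inequality to all $f$. By the Hahn–Banach theorem, $1_B=g_1+\hat g_2$, where $g_1$ vanishes on $B$ and $\|g_1\|_\infty,\|g_2\|_\infty\le\epsilon$. Take $\phi=\hat g_2$. $\square$

## 4. Proofs of Theorems 1 and 2

Put

$$c=\sqrt{\frac{1-(\tau-2)\mu}{\tau-1}},\qquad\bar\mu=\frac\mu c.$$

Then $\bar\mu<1$, and $\bar\mu$ is strictly increasing in $\mu$. It equals $1/\sqrt2$ when $2(\tau-1)\mu^2+(\tau-2)\mu=1$, that is, at $\mu=\mu^\star_\tau$. For $\tau=2$, we have $\bar\mu=\mu$.

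**A. The upper bounds.** Let $x\in\mathcal C(\mu,\beta)$ be the true signal, and let $x+h$ solve (2). Then $\|\Sigma h\|_F\le2\delta$ and $\|x+h\|_\diamond\le\|x\|_\diamond$. Lemma 1 gives $\sum_i\|\mathcal P_{T_i^\perp}H_i\|_F\lesssim n\delta$. Hence $\|\sum_i\mathcal P_{T_i}H_i\|_F\lesssim n\delta$, and (5) gives $\|h\|_2\lesssim n\delta$. Thus $K^{\rm cvx}\lesssim n$, by essentially the argument of [4].

Now assume $\bar\mu<1/\sqrt2$. Let $x$ and $x'=x+h$ both belong to the class, with certificates $\Lambda$ and $\Lambda'$. Adding (4) at $x$ and at $x'$ gives

$$(1-\beta)\sum_i\lambda_i\big(\|\mathcal P_{T_i^\perp}H_i\|_F+\|\mathcal P_{T_i'^\perp}H_i\|_F\big)\le\langle\Lambda'-\Lambda,\Sigma h\rangle.$$

We discard the term $i=\tau$, which has the small weight, and obtain

$$\xi:=\|\Sigma h\|_F+\sum_{i<\tau}\big(\|\mathcal P_{T_i^\perp}H_i\|_F+\|\mathcal P_{T_i'^\perp}H_i\|_F\big)\lesssim\sqrt n\,\|\Sigma h\|_F.$$

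Let $Y=\sum_{i<\tau}\mathcal P_{T_i}H_i$. Then $\|Y+H_\tau\|_F\le\xi$. By (5) and the Cauchy–Schwarz inequality,

$$\|\mathcal P_{T_\tau}Y\|_F\le\mu\sum_{i<\tau}\|\mathcal P_{T_i}H_i\|_F\le\bar\mu\|Y\|_F.$$

Therefore $\|\mathcal P_{T_\tau}H_\tau\|_F\le\bar\mu\|H_\tau\|_F+2\xi$, and the same bound holds with $T'_\tau$. Since $H_\tau$ is supported on the union of the two supports,

$$\|H_\tau\|_F\le\sqrt2\,\big(\bar\mu\|H_\tau\|_F+2\xi\big).$$

So $\|H_\tau\|_F\lesssim\xi$ and $\|Y\|_F\lesssim\xi$, and (5) gives $\|h\|_2\lesssim\xi$. Lemma 2 yields $K\lesssim\sqrt n$. This proves Theorem 2(a) and all upper bounds in Theorem 1.

**B. The lower bounds in Theorem 1(a) and (b).** For (a), apply Lemma 3 with $p_0=1/2$ and $\eta<\min(\beta,\mu^2-1/2)$ to the core of Lemma 4. Both pairs lie in $\mathcal C(\mu,\beta)$. Their distance is at least one, and their sums differ by at most $2C_0k^2/n$. Hence $K\ge\omega\gtrsim n$.

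For (b), use the core of Lemma 5, with

$$p_0=\frac1{1+\kappa_0^2},\qquad\mu_1^2=\frac{\kappa_0^2}{1+\kappa_0^2}<\frac12.$$

Both squared cosines are at most $\mu_1^2+\eta$, which is at most $\mu^2$ for small $\eta$. The sums differ by at most $2C_0k/\sqrt n$. Hence $K\gtrsim\sqrt n$.

**C. Proof of Theorem 1(c).** Let $N=2^d\le n<2N$. For a function $f$ on the cube, let $M_f$ be the matrix with entries $f(u+v)/\sqrt N$, padded with zeros to order $n$. The characters are eigenvectors of $M_f$ with eigenvalues $\hat f$, and $\|M_f\|_F=\|f\|_2$.

The function

$$f_0(u)=(\cos\tfrac\pi8)^{d-|u|}(\sin\tfrac\pi8)^{|u|}$$

is positive, has unit $\ell_2$ norm, and satisfies $\hat f_0=f_0$. Take $\rho=0.181$, which lies between $\sin^2\frac\pi8=0.1464\ldots$ and $\rho_*=0.1816\ldots$. Let $B$ and $\phi$ come from Lemma 6 with $\epsilon=\beta/2$. Put $f=f_01_B$ and

$$x=(0,M_f),\qquad x'=(M_{\hat f},0).$$

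Both pairs have cosine zero.

The matrix $\sqrt{N/n}\,M_\phi$ has entries $\lambda\phi(u+v)$ and operator norm at most $\beta/2$, so it certifies $x$. The matrix $M_{\hat f}$ is positive semidefinite, and its range is spanned by the characters indexed by $B$. The matrix $M_{\hat\phi}$ has eigenvalues $\phi$ and entries of modulus at most $\beta/(2\sqrt N)<\beta\lambda$, so it certifies $x'$. Thus $x,x'\in\mathcal C(0,\beta)$.

The quantity $\|f_0-f\|_2^2$ is the probability that a Binomial$(d,\sin^2\frac\pi8)$ variable exceeds $\rho d$. By Chernoff's bound, it is at most $e^{-dI}$, where

$$I=\rho\log\frac{\rho}{\sin^2(\pi/8)}+(1-\rho)\log\frac{1-\rho}{\cos^2(\pi/8)}>0.0044.$$

For large $d$, we therefore have $\|x-x'\|_2\ge1$ and

$$\|\Sigma x-\Sigma x'\|_F=\|f-\hat f\|_2\le2\|f-f_0\|_2\le2N^{-0.0031}.$$

Lemma 2 proves (c).

**D. The lower bound in Theorem 1(d).** Apply Lemmas 3 and 4 with $p_0=\mu^2/2$. Then $x\in\mathcal C(\mu,\beta)$, and $x'\in\mathcal C(\mu',\beta)$ for some $\mu'<1$. Put $e=2\|E\|_F\lesssim1/n$, and recall that $r\gtrsim n$.

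As in [7], we shift along the polar factor. Let

$$x_0=\Big(L+\frac{4\sqrt n\,e}{r}\tilde F,\ S\Big)\in\mathcal C(\mu,\beta),\qquad\Delta=\Sigma x'-\Sigma x_0.$$

Since $\|\Lambda'\|_F\le\sqrt n$ and $\langle\Lambda',\tilde F\rangle\ge r/2$,

$$\langle\Lambda',\Delta\rangle\le-\sqrt n\,e,\qquad\|\Delta\|_F\le\big(1+4\sqrt{n/r}\big)e\le C_1e,$$

with $C_1$ independent of $n$. Take $\delta=C_1^2e/2$ and $M=\Sigma x'+\delta\Lambda'/\|\Lambda'\|_F$. Then

$$\|M-\Sigma x_0\|_F^2\le C_1^2e^2-2\delta e+\delta^2=\delta^2,$$

so $M$ is an admissible observation of $x_0$.

The point $x'$ is feasible for (2). Every feasible $y$ satisfies $\langle\Lambda',\Sigma y-\Sigma x'\rangle\ge0$, with equality only if $\Sigma y=\Sigma x'$. By (4) and (5) at $x'$, the unique solution of (2) is $x'$. Its error is at least $\|S-S'\|_F\ge1\gtrsim n\delta$. This completes the proof of Theorem 1.

**E. Proof of Theorem 2(b).** Choose unit vectors $v_1,\dots,v_{\tau-1}\in\mathbb R^{\tau-1}$ with pairwise inner products $-\mu$. Rotate them so that $\sum_iv_i=(\tau-1)c\,e_1$. Then $\langle v_i,e_1\rangle=c$. Complete each $v_i$ to an orthonormal basis $v_{i1}=v_i,v_{i2},\dots$, and define, for $i<\tau$,

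$$\Big\|\sum_jv_{ij}\otimes Y_j\Big\|_{(i)}=\|Y_1\|_*+\frac2{\beta c}\sum_{j\ge2}\|Y_j\|_*,\qquad\lambda_i=c.$$

These weighted direct sums of nuclear norms majorize the Frobenius norm and are decomposable everywhere.

Let $(L,S)$ be a PCP pair in $\mathcal C(\bar\mu,\beta)$ with certificate $\Lambda$. Map it to

$$X_i=\frac{v_i\otimes L}{(\tau-1)c}\quad(i<\tau),\qquad X_\tau=e_1\otimes S.$$

The model subspaces are $v_i\otimes T(L)$ and $e_1\otimes\Omega$, so all cosines are at most $\max(\mu,c\bar\mu)=\mu$. The matrix $e_1\otimes\Lambda$ is a certificate. Indeed, its slice along $v_i$ is $c\Lambda$, and its other slices have operator norm at most one, so they contribute at most $\beta c/2$ to the dual norm.

The map is linear, and $\sum_iX_i=e_1\otimes(L+S)$. It does not decrease $\|\cdot\|_2$, because $(\tau-1)c^2\le1$. Hence $\omega$ is at least its value for PCP at $\bar\mu$. Since $\bar\mu>1/\sqrt2$, Part B gives $K\gtrsim n$, and Part A gives the matching upper bound. $\square$

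**Remark 1.** The examples in Parts B and D have rank of order $n$ and specially chosen supports. In Part C, the rank and the number of nonzero entries per row both equal $|B|\le n^{0.7}$. All the lower bounds concern the deterministic class of Definition 2 and worst-case noise. They make no claim about random supports or random noise.

## 5. Conclusions

For PCP under the certificate and angle hypotheses of [5], the best constant in the squared error bound for the convex program has order $n^2$ at every fixed positive cosine bound. Above $1/\sqrt2$, no estimator improves this order. Below $1/\sqrt2$, another estimator attains order at most $n$, which is optimal near the threshold. No choice of the cosine bound or the certificate margin gives a dimension-free constant.

The exact order of $K$ remains open for $\mu\le\mu_1(\beta)$, where it lies between $n^{0.003}$ and $\sqrt n$, and at $\mu=1/\sqrt2$, where it lies between $\sqrt n$ and $n$. We have also not determined whether an efficient algorithm attains the bound of Theorem 1(b) on the whole certified class.
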